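# The Approximation Threshold for Choosing Interpolation Points at Active Bounds in $\ell_q$ Trust Regions with $2<q<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the geometry subproblem in the derivative-free method of Curtis, Dezfulian, and Wächter can be approximated in polynomial time. We assume that the trust region is an $\ell_q$-ball, with $q\in(2,\infty)$ fixed and rational, and that only active bounds cut it. The subproblem asks for the feasible direction farthest from the span of the directions already chosen. With $r=q/(q-1)$ and $g$ a standard normal variable, the threshold is
$$
\alpha_q=\left(\frac{\mathbb E\max\{g,0\}^r}{(r/2)^{r/2}(1-r/2)^{1-r/2}}\right)^{1/r}.
$$
A randomized algorithm attains every fixed ratio below $\alpha_q$, and attaining any fixed ratio above it is NP-hard. The same threshold holds for maximizing the Euclidean norm of a linear map over the nonnegative part of the $\ell_q$-ball. For $q=4$ it is about $0.834$, whereas earlier results on matrix norms place it between $0.517$ and $0.870$. For arbitrary bound constraints we obtain constant upper and lower bounds that do not match.

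**AMS classification:** 68Q17, 90C20, 90C22, 90C56

## 1 Introduction

We study the step in which a model-based derivative-free optimization (DFO) method enlarges its interpolation set. A new direction is judged by its *pivot*, which is its Euclidean distance from the span of the earlier directions divided by the trust region radius. The product of the pivots is the absolute determinant of the scaled interpolation matrix, and lower bounds on it are used to certify the accuracy of the model. When bound constraints are unrelaxable, the new point must lie in both the trust region and the feasible box.

Curtis, Dezfulian, and Wächter [8, Section 3.1] formulate the problem of maximizing the pivot over this set for a general $\ell_q$ trust region. Since solving it may be costly, their Algorithm 3 searches along finitely many projected rays. In dimension $n$, their Theorem 3.5 guarantees a pivot of order $1/n$. This suffices for convergence, but it does not compare the result with the best available pivot.

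For $q>2$ the difference can be large. At the vertex of the nonnegative orthant, with no direction chosen yet, the search returns a coordinate direction, whose pivot is $1$. A multiple of the all-ones vector has pivot $n^{1/2-1/q}$. We ask how much of this loss a polynomial-time procedure can recover.

### 1.1 Contributions

Fix a rational $q\in(2,\infty)$, and suppose that every bound either is active or does not cut the trust region (Assumption 1.1). We prove the following for every fixed small $\epsilon>0$.

- A randomized polynomial-time algorithm finds, with high probability, a pivot at least $\alpha_q-\epsilon$ times the optimum (Theorem 2.3).
- Finding a pivot at least $\alpha_q+\epsilon$ times the optimum is NP-hard (Theorem 3.3). This holds at the vertex of an orthant, with earlier directions that are feasible and pass the pivot test of [8].

The table compares $\alpha_q$ with the best bounds that we know how to deduce from earlier work (see Section 1.4). Both earlier bounds are strictly improved for every $q$ in our range.

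| $q$ | $2.5$ | $3$ | $4$ | $6$ |
|---|---|---|---|---|
| Ratio attainable by earlier results | 0.618 | 0.570 | 0.517 | 0.473 |
| Threshold $\alpha_q$ | 0.810 | 0.829 | 0.834 | 0.828 |
| Earlier hardness bound | 0.937 | 0.904 | 0.870 | 0.842 |

The threshold is not monotone in $q$. It tends to $1/\sqrt2\approx0.707$ as $q\downarrow2$ and to $\sqrt{2/\pi}\approx0.798$ as $q\to\infty$.

The main new ingredient is the rounding scheme. Active bounds destroy the symmetry of the feasible set, so our relaxation carries a mean vector as well as a matrix of second moments. We multiply the mean by a random sign with a specific bias before adding Gaussian noise. A comparison argument for a differential equation shows that, with this bias, the worst case of the analysis is the case realized by our hard instances.

Without Assumption 1.1 we do not determine the threshold. Theorem 4.1 places it between $1/\sqrt{2\pi}$ and $\min\{\alpha_q,\sqrt{2/\pi}\}$.

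### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. Inequalities, powers, absolute values, and the positive part $z_+$ act on vectors entrywise. For a real random variable $Y$, let $\|Y\|_{L^s}=(\mathbb E|Y|^s)^{1/s}$.

Throughout, $g$ is standard normal and $r=q/(q-1)\in(1,2)$. Define
$$
c_s=\mathbb E\,g_+^s=\frac{2^{s/2-1}}{\sqrt\pi}\,\Gamma\!\left(\frac{s+1}2\right),\qquad
\kappa_r=\left(\frac r2\right)^{r/2}\left(1-\frac r2\right)^{1-r/2},
$$
$$
\alpha_q=\left(\frac{c_r}{\kappa_r}\right)^{1/r},\qquad
\beta_q=\sqrt{r(2-r)}\,\frac{c_r}{c_{r+1}}.
$$
Since $c_r\le\frac12\le c_{r+1}$ and $\frac12<\kappa_r<1$, both $\alpha_q$ and $\beta_q$ lie in $(0,1)$. In Section 3 we also allow $q=\infty$, for which $r=1$ and $\alpha_\infty=\sqrt{2/\pi}$.

### 1.3 Problem Formulation

Let $\Omega=[x_L,x_U]\subseteq\mathbb R^n$ with $x_L<x_U$, where bounds may be infinite. Let $x\in\Omega$ be the iterate and $\Delta>0$ the radius. The columns of a matrix $D$ are the directions already chosen, and the columns of $Z$ form an orthonormal basis of $\operatorname{span}(D)^\perp\ne\{0\}$. The subproblem of [8], written in terms of the pivot, is
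$$
\max_d\ \frac{\|Z^Td\|_2}{\Delta}\quad\text{s.t.}\quad\|d\|_q\le\Delta,\quad x+d\in\Omega.\tag{1}
$$
The data $(\Omega,x,\Delta,D)$ are rational. Hence $ZZ^T$ is a rational matrix that can be computed in polynomial time. The objective in [8] is a multiple of the square of ours, so our ratios should be squared when applied to it.

Sections 2 and 3 concern the following case. At any given $x\in\Omega$, it applies for all sufficiently small $\Delta$.

**Assumption 1.1.** For each $i\in[n]$, each of the distances $x_i-x_{L,i}$ and $x_{U,i}-x_i$ is either zero or at least $\Delta$.

After scaling and reflecting coordinates, the feasible set of (1) becomes
$$
\{d:\|d\|_q\le1,\ d_i\ge0\text{ for all }i\in\mathcal A\},
$$
where $\mathcal A$ indexes the active bounds. Let $E$ have the columns $\mathbf e_i$ for $i\in[n]$ and $-\mathbf e_i$ for $i\notin\mathcal A$. Since $|a-b|^q\le a^q+b^q$ for $a,b\ge0$, with equality when $ab=0$, the matrix $E$ maps the nonnegative part of the unit $\ell_q$-ball onto this feasible set. Thus (1) is the case $G=E^TZZ^T$ of
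$$
\nu_q(G):=\max\{\|G^Td\|_2:\ d\ge0,\ \|d\|_q\le1\}.\tag{2}
$$

By Hölder's inequality, the maximum of $z^Td$ over the feasible set of (2) is $\|z_+\|_r$. Consequently,
$$
\nu_q(G)=\max_{u\ne0}\frac{\|(Gu)_+\|_r}{\|u\|_2},\tag{3}
$$
and this also holds for $q=\infty$. For finite $q$, a maximizer of $z^Td$ is $d(z):=z_+^{r-1}/\|z_+\|_r^{r-1}$, with $d(z):=0$ if $z_+=0$. The Cauchy–Schwarz inequality then gives
$$
\|G^Td(Gu)\|_2\,\|u\|_2\ge\|(Gu)_+\|_r.\tag{4}
$$

### 1.4 Literature Review

The pivot test in [8] comes from Wild [16]. Hough and Roberts [13] develop interpolation geometry for convex feasible sets. These works establish geometry that is good enough for convergence, rather than approximation ratios for (1).

With no active bounds, (1) is the computation of an $\ell_q\to\ell_2$ operator norm, whose approximability is known. Nesterov [14] obtained the ratio $\sqrt{2/\pi}$, and Steinberg [15] obtained $\gamma_r:=\|g\|_{L^r}$. Briët, Regev, and Saket [7] proved matching NP-hardness for $q=\infty$. Bhattiprolu, Ghosh, Guruswami, Lee, and Tulsiani [5, Theorem 1.3] proved it for all $q>2$.

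These are the closest earlier results, and they give the outer rows of the table. On the one hand, splitting variables as above transfers the hardness bound $\gamma_r$ to (2). On the other hand, one can approximately maximize $\|Gu\|_r/\|u\|_2$ and use the better of $\pm u$ in (4), which gives the ratio $2^{-1/r}\gamma_r$. Since $\alpha_q=(2\kappa_r)^{-1/r}\gamma_r$ and $\frac12<\kappa_r<1$, the threshold lies strictly between these bounds.

For $q=2$, problem (2) is nonnegative principal component analysis, which we do not treat. Hardness results for related Euclidean problems appear in [2, 3].

Several of our tools are borrowed. Gaussian rounding followed by the Hölder map $z\mapsto d(z)$ is standard for operator norms [14, 15]. The reduction follows the pattern of [5, 7, 12], in which a subspace is composed with a test analyzed by the central limit theorem; see also [6]. We use biased bits in that test, a device familiar from [9]. The tensor inequality in Appendix A is the multiplicativity argument of Dinur and Steurer [10]. The term there that enforces uniform weights resembles the density test of [3].

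### 1.5 Organization

Section 2 describes and analyzes the algorithm. Section 3 constructs the hard instances, using a lemma proved in Appendix A. Section 4 treats arbitrary bounds, and Section 5 concludes.

## 2 A Semidefinite Rounding Algorithm

In this section, $q\in(2,\infty)$ is fixed and rational, $G\ne0$ is a rational matrix with $n$ rows, and $\nu:=\nu_q(G)$.

### 2.1 A Convex Relaxation

Every nonnegative random variable $Y$ satisfies $\mathbb EY^2\le(\mathbb EY)^{2-r}(\mathbb EY^q)^{r-1}$, by Hölder's inequality. Regarding $m$, $X$, and $b$ as the first, second, and $q$th moments of a random feasible point leads to
$$
\begin{aligned}
\max_{X,m,b}\quad&\operatorname{trace}(G^TXG)\\
\text{s.t.}\quad&X\succeq mm^T,\quad m\ge0,\quad b\ge0,\quad\mathbf 1^Tb\le1,\\
&X_{ii}\le m_i^{2-r}b_i^{r-1}\quad\text{for all }i\in[n].
\end{aligned}\tag{5}
$$

**Lemma 2.1.** *The optimal value of (5) is at least $\nu^2$. For any fixed relative accuracy, a feasible point that is optimal to that accuracy can be found in polynomial time.*

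*Proof.* If $d$ is feasible for (2), then $(dd^T,d,d^q)$ is feasible for (5), because $(2-r)+q(r-1)=2$. This proves the first claim.

The constraint $X\succeq mm^T$ is a linear matrix inequality by the Schur complement, and weighted geometric means are concave. Hence (5) is convex. Its constraints imply $0\le m_i,b_i,X_{ii}\le1$.

At the point $m=\mathbf 1/(4n)$, $b=2m$, $X=mm^T+I/(4n)^2$, every constraint has slack at least inverse polynomial in $n$. The feasible set therefore contains a ball of inverse polynomial radius about this point. Finally, $\nu\ge\max_i\|G^T\mathbf e_i\|_2>0$, so polynomially many bits of absolute accuracy give the required relative accuracy. The ellipsoid method [11] now applies. ∎

### 2.2 Algorithm Description

Algorithm 1 samples the Gaussian noise described by a solution of (5), adds the mean with a biased sign, and maps the result to a feasible point.

**Algorithm 1: Rounding with a biased sign**

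*Require:* $G$ and $\epsilon\in(0,\alpha_q)$.

1. Find a feasible point $(X,m,b)$ of (5) whose value is at least $(1-\epsilon/2)^2$ times the optimum.
2. Repeat the following $\lceil n(2/\epsilon)^{2q/(q-2)}\rceil$ times, independently.
   - Draw $\zeta\sim N(0,X-mm^T)$.
   - Independently draw $t\in\{-1,1\}$ with $\mathbb Et=\beta_q$.
   - Set $u\gets G^T(tm+\zeta)$ and $z\gets Gu$, and record $d(z)$.
3. Return the recorded vector $d$ with the largest $\|G^Td\|_2$.

Within the method of [8], one can keep the better of this direction and the one from their Algorithm 3. Their geometry and convergence guarantees then hold on every run.

### 2.3 Approximation Result

The analysis rests on the following inequality for a single coordinate.

**Lemma 2.2.** *Let $t\in\{-1,1\}$ have mean $\beta_q$ and be independent of $g$. For all $\mu\in\mathbb R$, $\sigma\ge0$, and $a\ge0$,*
$$
\mathbb E(t\mu+\sigma g)_+^r\ \ge\ \alpha_q^r\,\frac{(\mu+\sigma a)_+^r}{1+a^2}.\tag{6}
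$$

*Proof.* Both sides are continuous and positively homogeneous of degree $r$ in $(\mu,\sigma)$, so we may take $\sigma=1$. Define
$$
y(\mu)=\mathbb E(t\mu+g)_+^r>0,\qquad\Psi(\mu)=\sup_{a\ge0}\frac{(\mu+a)_+^r}{1+a^2}.
$$
We show that $\Psi/y$ is largest at $\mu=0$.

First consider $\phi(\mu)=\mathbb E(\mu+g)_+^r$. For a continuous function $\psi$ of polynomial growth, differentiating the normal density gives
$$
\frac d{d\mu}\mathbb E\psi(\mu+g)=\mathbb E[g\,\psi(\mu+g)].
$$
Hence $\phi'(0)=c_{r+1}$. Applying the same rule to $\phi'(\mu)=r\,\mathbb E(\mu+g)_+^{r-1}$ gives $\phi''(\mu)=r\,\mathbb E[g(\mu+g)_+^{r-1}]$. Thus $\phi''+\mu\phi'=r\phi$. The function $\mu\mapsto\phi(-\mu)$ solves the same equation, and $y(\mu)=\mathbb E\phi(t\mu)$. Therefore
$$
y''+\mu y'-ry=0,\qquad y(0)=c_r,\qquad\frac{y'(0)}{y(0)}=\sqrt{r(2-r)}.\tag{7}
$$

Next consider $\Psi$. For $a>\max\{0,-\mu\}$, the derivative of $(\mu+a)^r/(1+a^2)$ in $a$ has the sign of $r-2\mu a-(2-r)a^2$. This quadratic has exactly one positive root $a=a(\mu)$, which satisfies
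$$
2a(\mu+a)=r(1+a^2).\tag{8}
$$
In particular, $\mu+a>0$, and the supremum is attained at this root.

Put $Q=r+(2-r)a^2$. Since $\mu=(r-(2-r)a^2)/(2a)$, the root is smooth in $\mu$, with $a'=-2a^2/Q$. Stationarity in $a$ and (8) give
$$
\ell:=\frac{\Psi'}\Psi=\frac r{\mu+a}=\frac{2a}{1+a^2}.
$$
At $\mu=0$ we have $a^2=r/(2-r)$, so
$$
\Psi(0)=\kappa_r,\qquad\frac{\Psi'(0)}{\Psi(0)}=\sqrt{r(2-r)}.\tag{9}
$$
Using $\mu\ell-r=-a\ell$ and $Q-2=(2-r)(a^2-1)$, we obtain
$$
\begin{aligned}
\frac{\Psi''+\mu\Psi'-r\Psi}{\Psi}
&=\ell'+\ell^2-a\ell\\
&=-\frac{4a^2(1-a^2)}{(1+a^2)^2Q}+\frac{2a^2(1-a^2)}{(1+a^2)^2}\\
&=-\frac{2(2-r)a^2(1-a^2)^2}{(1+a^2)^2Q}\ \le\ 0.
\end{aligned}\tag{10}
$$

Finally, let $U(\mu)=e^{\mu^2/2}(\Psi'y-\Psi y')$. By (7) and (9), $U(0)=0$. By (7) and (10),
$$
U'=e^{\mu^2/2}\,y\,(\Psi''+\mu\Psi'-r\Psi)\le0.
$$
The derivative of $\Psi/y$ has the sign of $U$, so it is nonnegative for $\mu<0$ and nonpositive for $\mu>0$. Hence $\Psi/y\le\kappa_r/c_r=\alpha_q^{-r}$, which is (6). ∎

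*Remark 1.* Equality holds in (6) at $\mu=0$, $\sigma=1$, $a^2=r/(2-r)$, whatever the mean of $t$. The derivatives in $\mu$ of the two sides must agree there, so $\beta_q$ is the only bias for which (6) is true.

Summing (6) over the coordinates gives the guarantee.

**Theorem 2.3.** *For fixed rational $q\in(2,\infty)$ and fixed $\epsilon\in(0,\alpha_q)$, Algorithm 1 runs in polynomial time and returns a feasible point $d$ of (2). With probability at least $1-e^{-n}$,*
$$
\|G^Td\|_2\ge(\alpha_q-\epsilon)\,\nu_q(G).
$$
*In particular, the ratio $\alpha_q-\epsilon$ is attainable for (1) under Assumption 1.1.*

*Proof.* Feasibility holds by the definition of $d(z)$, and the running time follows from Lemma 2.1 (see Remark 2 on precision). Consider one repetition of step 2. Put
$$
P=GG^T,\qquad\Sigma=X-mm^T,\qquad S=\operatorname{trace}(PX).
$$
Then $\sqrt S\ge(1-\epsilon/2)\nu$. Since $t^2=1$ and $\zeta$ is centered and independent of $t$,
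$$
\mathbb E\|u\|_2^2=S.\tag{11}
$$

Let $\mu=Pm$, and let $\sigma_i$ and $s_i$ be the standard deviations of $(P\zeta)_i$ and $\zeta_i$. Then $z_i$ has the distribution of $t\mu_i+\sigma_ig$. The Cauchy–Schwarz inequality gives
$$
S=\sum_i\big(\mu_im_i+\mathbb E[(P\zeta)_i\zeta_i]\big)\le\sum_i(\mu_im_i+\sigma_is_i).
$$

If $m_i=0$, then $X_{ii}=0$ and the $i$th term vanishes. Otherwise set $a_i=s_i/m_i$. The last constraint of (5) reads $m_i^2(1+a_i^2)\le m_i^{2-r}b_i^{r-1}$, or equivalently $m_i\le b_i^{1/q}(1+a_i^2)^{-1/r}$. By Lemma 2.2,
$$
\mu_im_i+\sigma_is_i
\le b_i^{1/q}\left(\frac{(\mu_i+\sigma_ia_i)_+^r}{1+a_i^2}\right)^{1/r}
\le\frac{b_i^{1/q}}{\alpha_q}\big(\mathbb E(z_i)_+^r\big)^{1/r}.
$$
Summing, and using Hölder's inequality with $\mathbf 1^Tb\le1$, yields
$$
\alpha_qS\le\big(\mathbb E\|z_+\|_r^r\big)^{1/r}.\tag{12}
$$

Let $\mathcal E$ be the event $\|z_+\|_r>(\alpha_q-\epsilon)\nu\|u\|_2$. On this event $u\neq0$, and (4) shows that $d(z)$ has the desired value. By (3), we always have
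$$
\|z_+\|_r\le\nu\|u\|_2\,(\alpha_q-\epsilon+\mathbb I_{\mathcal E}).
$$
Take $L^r$-norms, and apply Minkowski's and Hölder's inequalities together with (11) and (12). This gives
$$
\alpha_qS\le\nu\sqrt S\left(\alpha_q-\epsilon+\mathbb P(\mathcal E)^{1/r-1/2}\right).
$$
Since $\sqrt S\ge(1-\epsilon/2)\nu$ and $\alpha_q<1$, it follows that $\mathbb P(\mathcal E)^{1/r-1/2}\ge\epsilon/2$. Thus $\mathbb P(\mathcal E)\ge(\epsilon/2)^{2q/(q-2)}$, and all repetitions fail with probability at most $e^{-n}$. ∎

*Remark 2.* Exact Gaussian samples are not needed. The last paragraph of the proof uses the distribution of $u$ only through (11) and (12). The map $u\mapsto\|(Gu)_+\|_r$ is sublinear, and hence $\nu$-Lipschitz by (3). A rational sample with root-mean-square error $o(\sqrt S)$ therefore changes both estimates by factors $1+o(1)$. The entries of $d(z)$ can be rounded down, which preserves feasibility. These errors are absorbed by decreasing $\epsilon$.

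## 3 Hard Instance Construction

In this section, $q\in(2,\infty]$ is rational or infinite. By (3), the optimal pivot at the vertex of the orthant is the maximum of $\|z_+\|_r/\|z\|_2$ over $z\in\operatorname{span}(Z)$.

We construct two kinds of subspaces that are hard to tell apart. The first kind contains a vector close to a centered two-valued vector that is positive on a fraction $1-r/2$ of its coordinates. This corresponds to the equality case in Remark 1. In the second kind, no vector does much better than a Gaussian vector.

The first lemma supplies the computational hardness. For $w\in(\mathbb R^R)^{n_B}$, write $w_v\in\mathbb R^R$ for its $v$th block, and write $\mathbb E_v$ for the average over $v\in[n_B]$. The proof is in Appendix A.

**Lemma 3.1.** *For every $\eta\in(0,1)$ there is a constant $\bar R$ such that the following is NP-hard. Given a rational basis of a nonzero subspace $W\subseteq(\mathbb R^R)^{n_B}$ with $R\le\bar R$, distinguish between these cases:*

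*(Y) There are $w\in W$ and indices $j(v)\in[R]$ with $\mathbb E_v\|w_v-\mathbf e_{j(v)}\|_2^2\le\eta^2$.*

*(N) Every $w\in W$ satisfies $\mathbb E_v\|w_v\|_\infty^2\le\eta^2\,\mathbb E_v\|w_v\|_2^2$.*

Set $p=1-r/2\in(0,\frac12]$. Let $\chi_1,\chi_2,\dots$ be independent random variables, each equal to $\sqrt{(1-p)/p}$ with probability $p$ and to $-\sqrt{p/(1-p)}$ otherwise. They have mean zero and variance one, and
$$
\mathbb E(\chi_j)_+^r=p^{1-r/2}(1-p)^{r/2}=\kappa_r.\tag{13}
$$
The next lemma bounds the same moment for combinations without a large coefficient.

**Lemma 3.2.** *For every $\epsilon'>0$ there is a constant $C=C(q,\epsilon')$ such that, for all $R$ and all $a\in\mathbb R^R$,*
$$
\Big\|\Big(\sum_ja_j\chi_j\Big)_+\Big\|_{L^r}\le(c_r^{1/r}+\epsilon')\|a\|_2+C\|a\|_\infty.
$$

*Proof.* We may assume $\|a\|_2=1$. Along any sequence of such vectors with $\|a\|_\infty\to0$, the sums converge in distribution to $g$, by Lindeberg's theorem. Their second moments equal one and $r<2$, so the $r$th powers of their positive parts are uniformly integrable. The left-hand side therefore tends to $c_r^{1/r}$.

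It follows that there is a $\tau>0$, independent of $R$, such that the left-hand side is at most $c_r^{1/r}+\epsilon'$ whenever $\|a\|_\infty\le\tau$. For all other $a$ it is at most $1\le\|a\|_\infty/\tau$. Take $C=1/\tau$. ∎

Together, the two lemmas show that the ratio in Theorem 2.3 cannot be improved.

**Theorem 3.3.** *Let $q\in(2,\infty]$ be rational or infinite, and let $\epsilon>0$. It is NP-hard to find a feasible point of (1) whose pivot is at least $\alpha_q+\epsilon$ times the optimum. This holds even when $\Omega=\mathbb R^n_{\ge0}$, $x=0$, $\Delta=1$, and each column of $D$ is feasible and has pivot at least $\xi_0$ with respect to the preceding columns. The constant $\xi_0>0$ depends only on $q$ and $\epsilon$.*

*Proof.* Since $c_r^{1/r}=\alpha_q\kappa_r^{1/r}$, we can choose first $\epsilon'$ and then $\eta$ so small that, with $C$ from Lemma 3.2,
$$
c_r^{1/r}+\epsilon'+C\eta<(\alpha_q+\epsilon)\,\frac{\kappa_r^{1/r}-\eta}{1+\eta}.\tag{14}
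$$
Take an instance $W$ from Lemma 3.1. Write $p=p_1/p_2$ with positive integers $p_1,p_2$. Realize $\chi_1,\dots,\chi_R$ on the uniform probability space $[p_2]^R$ by letting $\chi_j(\omega)$ be positive exactly when $\omega_j\le p_1$. Put $L=p_2^R$ and $n=n_BL$, and define $Tw\in\mathbb R^n$ by
$$
(Tw)_{v,\omega}=\sum_{j=1}^Rw_{v,j}\chi_j(\omega).
$$
Let $V=TW$. The matrix $\sqrt{p(1-p)}\,T$ is rational and $L$ is bounded, so a rational basis of $V$ can be computed in polynomial time.

We first find directions $D$ with $\operatorname{span}(D)=V^\perp$. Let $\mathbf 1_v$ be the indicator vector of the $L$ coordinates $(v,\cdot)$. It lies in $V^\perp$ because the $\chi_j$ are centered. By Gram–Schmidt orthogonalization, extend these indicators by vectors $y^1,y^2,\dots$ to a rational orthogonal basis of $V^\perp$. Scale by powers of two so that $\frac12\le\|y^i\|_2\le1$. As columns of $D$, take first the vectors $\mathbf 1_v/(2L)$ and then the vectors
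$$
\frac1{2L}\Big(y^i+\sum_v\|y^i_v\|_\infty\mathbf 1_v\Big).
$$
These columns are nonnegative and span $V^\perp$. Their Euclidean norms, and hence their $\ell_q$-norms, are at most $(1+\sqrt L)/(2L)\le1$. Their successive pivots are $\sqrt L/(2L)$ or $\|y^i\|_2/(2L)$. All of these are at least $\xi_0:=1/(4p_2^{\bar R})$.

We next estimate the optimal pivot. Give the $n$ coordinates the uniform probability measure. Then $\|Tw\|_{L^2}^2=\mathbb E_v\|w_v\|_2^2$. By (3), the optimal value of (1) is $n^{1/r-1/2}\,\Theta$, where
$$
\Theta=\max_{0\ne w\in W}\frac{\|(Tw)_+\|_{L^r}}{\|Tw\|_{L^2}}.
$$

In case (Y), let $w^0$ have the blocks $\mathbf e_{j(v)}$. Then $\|Tw^0\|_{L^2}=1$, and $\|(Tw^0)_+\|_{L^r}=\kappa_r^{1/r}$ by (13). Moreover, $\|Tw-Tw^0\|_{L^r}\le\|Tw-Tw^0\|_{L^2}\le\eta$. Hence
$$
\Theta\ge\frac{\kappa_r^{1/r}-\eta}{1+\eta}.
$$

In case (N), take any $w\in W$ with $\mathbb E_v\|w_v\|_2^2=1$. Apply Lemma 3.2 in each block, then use $r\le2$ and Minkowski's inequality:
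$$
\|(Tw)_+\|_{L^r}
\le\Big(\mathbb E_v\big[(c_r^{1/r}+\epsilon')\|w_v\|_2+C\|w_v\|_\infty\big]^2\Big)^{1/2}
\le c_r^{1/r}+\epsilon'+C\eta.
$$

By (14), the pivot of an $(\alpha_q+\epsilon)$-approximate solution in case (Y) exceeds the upper bound for case (N) by a constant factor. Such a solution therefore distinguishes the two cases. ∎

For every pivot threshold $\xi\le\xi_0$, Algorithm 2 of [8] accepts all columns of $D$ when they are offered in this order. The hard instances can thus arise in their procedure. They are also instances of (2), with $G=ZZ^T$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, randomized algorithms cannot exceed $\alpha_q$ by a constant for either problem.

## 4 Arbitrary Bound Constraints

We now drop Assumption 1.1. We use the following rounding bound of Nesterov [14]. If $P,X\succeq0$, $\zeta\sim N(0,X)$, and $d_i=\sqrt{X_{ii}}\operatorname{sign}(\zeta_i)$, then
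$$
\mathbb E\,d^TPd\ge\frac2\pi\operatorname{trace}(PX).\tag{15}
$$

**Theorem 4.1.** *Fix a rational $q\in(2,\infty)$. For (1) with arbitrary bounds, every fixed ratio below $1/\sqrt{2\pi}$ is attainable in randomized polynomial time. Attaining any fixed ratio above $\min\{\alpha_q,\sqrt{2/\pi}\}$ is NP-hard.*

*Proof.* Scale so that $\Delta=1$, and truncate redundant bounds. After reflecting coordinates, the bounds read $-\underline d\le d\le\bar d$, with $0\le\underline d\le\bar d\le\mathbf 1$ and $\bar d>0$. The feasible set is contained in
$$
\mathcal K=\{d:|d|\le\bar d,\ \|d\|_q\le1\}.
$$
For $d\in\mathcal K$, both $d_+$ and $(-d)_+$ are feasible, and one of them has at least half the pivot of $d$.

Let $\bar\nu$ be the largest pivot over $\mathcal K$, and let $P=ZZ^T$. Consider the convex problem of maximizing $\operatorname{trace}(PX)$ subject to $X\succeq0$, $X_{ii}\le\bar d_i^2$, and $\sum_iX_{ii}^{q/2}\le1$. Its value is at least $\bar\nu^2$, so the ellipsoid method gives a feasible $X$ of value at least $(1-\epsilon)\bar\nu^2$.

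The vector $d$ in (15) lies in $\mathcal K$. Thus $d^TPd\le\bar\nu^2$ always, while $\mathbb E\,d^TPd\ge(2/\pi-\epsilon)\bar\nu^2$. It follows that $d^TPd\ge(2/\pi-2\epsilon)\bar\nu^2$ with probability at least $\epsilon$. Repeating the sampling proves the first claim, since $\epsilon$ is arbitrary.

Hardness above $\alpha_q$ is Theorem 3.3. For hardness above $\sqrt{2/\pi}$, take $\Omega=[0,1/n]^n$, $x=0$, and $\Delta=1$. This box lies inside the trust region, so (1) is a rescaling of the case $q=\infty$ of Theorem 3.3. ∎

Every value of $\alpha_q$ in the table exceeds $\sqrt{2/\pi}$. For these $q$, Assumption 1.1 cannot be removed from Theorem 2.3 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusion

For rational $q\in(2,\infty)$ and trust regions cut only by active bounds, the pivot subproblem of [8] has approximation threshold $\alpha_q$. The search along projected rays can lose a factor $n^{1/2-1/q}$, whereas rounding with a biased sign approaches the best possible constant. These results concern a single geometry step and do not assert a reduction in the number of function evaluations. The exact threshold when inactive bounds also cut the trust region is not determined here.

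## References

1. P. Alimonti and V. Kann, *Some APX-completeness results for cubic graphs*, Theoret. Comput. Sci. 237 (2000).
2. G. Barbarino, N. Gillis, and D. Sossa, *Computing the least cone-constrained singular value of matrices*, J. Optim. Theory Appl. 210 (2026).
3. R. Bassirian, B. Fefferman, and K. Marwaha, *Quantum Merlin-Arthur and proofs without relative phase*, arXiv:2306.13247.
4. P. Berman and M. Karpinski, *On some tighter inapproximability results*, Proc. ICALP, 1999.
5. V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani, *Inapproximability of matrix $p\to q$ norms*, arXiv:1802.07425.
6. V. Bhattiprolu, E. Lee, and M. Tulsiani, *Separating the NP-hardness of the Grothendieck problem from the little-Grothendieck problem*, Proc. ITCS, 2022.
7. J. Briët, O. Regev, and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory Comput. 13 (2017).
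8. F. E. Curtis, S. Dezfulian, and A. Wächter, *Derivative-free bound-constrained optimization for solving structured problems with surrogate models*, arXiv:2202.12961.
9. I. Dinur and S. Safra, *On the hardness of approximating minimum vertex cover*, Ann. of Math. 162 (2005).
10. I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, arXiv:1305.1979.
11. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
12. V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Trans. Algorithms 12 (2016).
13. M. Hough and L. Roberts, *Model-based derivative-free methods for convex-constrained optimization*, SIAM J. Optim. 32 (2022).
14. Yu. Nesterov, *Semidefinite relaxation and nonconvex quadratic optimization*, Optim. Methods Softw. 9 (1998).
15. D. Steinberg, *Computation of matrix norms with applications to robust optimization*, M.Sc. thesis, Technion, 2005.
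16. S. M. Wild, *MNH: A derivative-free optimization algorithm using minimal norm Hessians*, Tenth Copper Mountain Conference on Iterative Methods, 2008.

## Appendix A. Proof of Lemma 3.1

We reduce from the gap version of maximum cut on cubic graphs [1, 4]. There is a rational constant $\varepsilon_0\in(0,1)$ for which the following is NP-hard. Given a 3-regular graph and a rational $\theta\in[0,1]$, distinguish the *yes case*, in which some cut contains at least a fraction $\theta$ of the edges, from the *no case*, in which every cut contains at most a fraction $\theta-\varepsilon_0$.

*The base matrix.* Let the graph have $n_0$ vertices. Index coordinates by pairs $(v,a)\in[n_0]\times\{1,2\}$, with one block for each vertex $v$. Let $A$ have the entry $1/3$ at $((v,a),(v',a'))$ if $vv'$ is an edge and $a\ne a'$, and zero otherwise. Let $J$ have all entries equal to $1/n_0$. Define
$$
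K=\frac8{\varepsilon_0},\quad h=1+2K,\quad\delta=\frac{\varepsilon_0}{16h^2},\quad
\rho=\delta\Big(\theta+K-\frac{\varepsilon_0}2\Big),\quad\tau=\frac{\delta\varepsilon_0}4,
$$
$$
H=A+KJ,\qquad M=I+\delta H.
$$
Note that $\rho\ge\tau$ and $\delta h\le\frac12$. The matrices $A$ and $H$ are symmetric and nonnegative, with row sums $1$ and $h$. Hence $\|A\|_2\le1$ and $\|H\|_2\le h$.

The matrix $M$ is nonnegative and diagonally dominant. It therefore equals $\sum_{i<j}M_{ij}(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^T$ plus a nonnegative diagonal matrix. Thus $M=B^TB$ for some entrywise nonnegative $B$.

A *cut vector* $\bar f$ has exactly one nonzero entry in each block, equal to $n_0^{-1/2}$. It is a unit vector with $\bar f^TJ\bar f=1$, and $\bar f^TA\bar f$ is the fraction of edges in the corresponding cut.

*The subspace.* Fix an integer $k\ge1$ with $3e^{-k\tau}\le\eta^2$, and choose an integer $N\in[e^{k\rho},3e^{k\rho}]$. Group the coordinates of the $k$th tensor power into $n_B=n_0^k$ blocks of length $2^k$, according to the $k$-tuple of vertices.

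For a vector $X$ in this space, put $Y=M^{\otimes k}X$. Let $w(X)$ have the blocks
$$
w(X)_v=(Y_v,X_v,\dots,X_v),
$$
with $N^2$ copies of $X_v$. Let $W$ be the range of the injective linear map $w(\cdot)$. The block length $R=2^k(1+N^2)$ is bounded in terms of $\eta$, and a rational basis of $W$ can be computed in polynomial time.

*The yes case.* Take a cut vector with $\bar f^TH\bar f\ge\theta+K$. For $|s|\le\frac12$ we have $(1+s)^{-2}\le1-2s+8s^2$. Applying this to the eigenvalues of $\delta H$ gives
$$
\|M^{-1}\bar f\|_2^2\le1-2\delta(\theta+K)+8\delta^2h^2=1-2(\rho+\tau)\le e^{-2(\rho+\tau)}.
$$
Set $X=\sqrt{n_B}\,(M^{-1}\bar f)^{\otimes k}$. Then each block of $Y=\sqrt{n_B}\,\bar f^{\otimes k}$ is a coordinate vector. Denoting its index by $j(v)$, we get
$$
\mathbb E_v\|w(X)_v-\mathbf e_{j(v)}\|_2^2=N^2\|M^{-1}\bar f\|_2^{2k}\le(3e^{-k\tau})^2\le\eta^2.
$$
This is (Y).

*The no case.* Let $f\ge0$ be a unit vector with at most one nonzero entry per block. Let $\bar f$ be a cut vector whose support contains that of $f$, and put $s=\|f-\bar f\|_2$. Then
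$$
f^TJf=(f^T\bar f)^2\le f^T\bar f=1-\frac{s^2}2,\qquad f^TAf\le\theta-\varepsilon_0+2s.
$$
Since $2s-Ks^2/2\le2/K=\varepsilon_0/4$, it follows that
$$
\|Bf\|_2^2=f^TMf\le1+\delta\Big(\theta+K-\frac{3\varepsilon_0}4\Big)\le\lambda:=e^{\rho-\tau}.
$$

Every nonnegative vector is a convex combination of nonnegative vectors with the same block sums and at most one nonzero entry per block. By homogeneity and convexity, we obtain the case $i=1$ of
$$
\|B^{\otimes i}f\|_2^2\le\lambda^i\sum_{v\in[n_0]^i}\|f_v\|_1^2\qquad\text{for all }f\ge0.\tag{16}
$$

For the induction step, let $\bar B=B^{\otimes(i-1)}$, and let $f^{v,a}$ be the slice of $f$ whose first index pair is $(v,a)$. For each row $j$ of $\bar B$, the vector $((\bar Bf^{v,a})_j)_{v,a}$ is nonnegative. Applying the case $i=1$ to each of these vectors gives
$$
\|B^{\otimes i}f\|_2^2
\le\lambda\sum_j\sum_{v\in[n_0]}\Big(\sum_a(\bar Bf^{v,a})_j\Big)^2
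=\lambda\sum_{v\in[n_0]}\Big\|\bar B\sum_af^{v,a}\Big\|_2^2.
$$
The induction hypothesis, applied to each vector $\sum_af^{v,a}$, now proves (16).

Finally, take any $X$ with $\|w(X)\|_2^2=\|Y\|_2^2+N^2\|X\|_2^2=1$. Then $\|X\|_2\le1/N$ and
$$
\|B^{\otimes k}X\|_2^2=X^TY\le1/N.
$$
Form $Y^*$ from $Y$ by keeping one entry of largest magnitude in each block and setting the others to zero. Since $B\ge0$, inequality (16) gives
$$
\|B^{\otimes k}Y^*\|_2\le\big\|B^{\otimes k}|Y^*|\big\|_2\le\lambda^{k/2}\|Y^*\|_2.
$$
Therefore
$$
\|Y^*\|_2^2=(Y^*)^TY=(B^{\otimes k}Y^*)^T(B^{\otimes k}X)\le\lambda^{k/2}N^{-1/2}\|Y^*\|_2,
$$
so $\|Y^*\|_2^2\le\lambda^k/N\le e^{-k\tau}$. Consequently,
$$
\sum_v\|w(X)_v\|_\infty^2\le\|Y^*\|_2^2+\|X\|_2^2\le e^{-k\tau}+N^{-2}\le2e^{-k\tau}\le\eta^2.
$$
By homogeneity, this is (N). ∎
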